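\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\begin{document}

\title{The Capacity of Multi-round Byzantine Private Information Retrieval with Adaptive Answer Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) of one of $K\ge2$ messages from $N$ replicated databases, of which $B<N/2$ may be byzantine and any $T<N-B$ may collude. Queries and answer lengths may depend on earlier rounds, and privacy must hold under attacks directed by the colluding set. We show that the zero-error capacity, with worst-case download, equals the PIR capacity $C$ of the $N-B$ trustworthy databases alone. For $T=1$, this exceeds the multi-round capacity stated by Yao, Liu and Kang by the factor $N/(N-B)$. When $T=1$ or $B=1$, we also find the vanishing-error capacity for every fixed number $M$ of rounds. For all $T<N-B$ and $1\le B<N/2$, this capacity falls short of $C$ by $\Theta(C^M)$.
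\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user obtains one of $K$ messages from $N$ replicated databases while hiding its index. The capacity is the largest ratio of message size to download. Sun and Jafar \cite{sj,sjr} showed that when any $T$ databases may collude, it equals
\begin{align}
C_T(N)=\left(1+\frac TN+\cdots+\frac{T^{K-1}}{N^{K-1}}\right)^{-1},\nonumber
\end{align}
and that several rounds do not increase it \cite{sjm}. In robust PIR (RPIR), $B$ databases stay silent and the capacity is $C_T(N-B)$ \cite{sjr}.

In byzantine PIR (BPIR), $B$ databases may return wrong answers. For one round, zero error and $N>2B+T$, Banawan and Ulukus \cite{bu} found the capacity $\frac{N-2B}{N}C_T(N-2B)$. Sun and Zhang \cite{sz} recently extended this one-round theory to coded storage. For symmetric PIR, Wang, Sun and Skoglund \cite{wss} replaced $2B$ by $B$ by allowing a vanishing error and limiting the adversary's view. General compilers against malicious servers are also known, with overhead polynomial in the number of servers \cite{ekn}.

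The closest work is that of Yao, Liu and Kang \cite{ylk}. For $T=1$ and $N\ge2B+1$, their zero-error scheme uses $B+1$ rounds and has rate
\begin{align}
\frac{N-B}{N}\,C_1(N-B),\label{old}
\end{align}
which they state to be the multi-round capacity. We know of no higher rate in the literature. Their converse inserts the factor $\frac{N-B}{N}$ on the ground that all databases respond. This step is valid when the answer lengths are fixed in advance, but it fails when the user can stop downloading from a database that has lied.

We show that the whole factor can then be removed, even with zero error and worst-case download. There are two obstacles. First, detecting errors through redundancy in the answers already costs this factor. We instead upload the received answers in secret-shared form and privately retrieve a few bits that say whether they were right. Second, a byzantine database may tell the truth until a large request arrives. We therefore make each of its truthful symbols worth a full symbol of the desired message. This saving pays for its later lie and lets the requests grow geometrically. For vanishing error, and $T=1$ or $B=1$, a matching converse gives the exact value of each additional round.

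Several tools are borrowed. Discarding identified cheaters is standard in secure computation \cite{hmp}, and \cite[Remark 8]{bu} notes that it improves later retrievals if the cheaters expose themselves. Our query structure modifies that of \cite{sjr}, and downloading in installments appears in \cite{be}. Our tests use hashing as in \cite{wss}, PIR from Shamir sharing as in \cite{gold}, and the pseudo-basis technique of \cite{ks,spz}. Retransmitting a block to expose a liar is the idea of \cite{ylk}.

\section{System Model}\label{model}
Throughout, $K\ge2$, $B\ge1$ and $1\le T<N-B$. We write
\begin{align}
n=N-B,\qquad d=\sum_{k=0}^{K-1}\Big(\frac Tn\Big)^k,\qquad C=\frac1d=C_T(n).\nonumber
\end{align}
Every database stores $W=(W_1,\dots,W_K)$, where the messages are independent and uniform on $\F_q^L$. Entropies are in $q$-ary units. The user wants $W_\theta$ and has private randomness $\Phi$, independent of $W$.

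In Round $m\in[M]$, Database $i$ receives a query $Q_{i,m}^{[\theta]}$. As in \cite{sjm}, it is a function of $\theta$, $\Phi$ and the answers of earlier rounds. The query determines a length $\ell_{i,m}\ge0$ and, together with $W$, a correct answer in $\F_q^{\ell_{i,m}}$. The databases in an unknown set $\cB$, $|\cB|\le B$, may return any string of that length. The others are trustworthy and answer correctly. The received answer is $A_{i,m}^{[\theta]}$, and its \emph{error} is the received answer minus the correct one.

We consider two reliability criteria. A \emph{zero-error} scheme outputs $W_\theta$ for all $W$, all $\Phi$ and all answers of $\cB$. An \emph{$\epsilon$-error} scheme has error probability tending to $0$ as $L\to\infty$, uniformly over all attacks that use only $\theta$, $W$, independent randomness and the queries received so far by $\cB$.

For privacy, let $\cT$ be a set of $T$ databases. In a \emph{$\cT$-attack}, each byzantine database is instructed in each round either to send a given string or to add a given string to its correct answer, the string being cut to the required length. The instructions may depend on $W$, independent randomness and the queries received so far by $\cT$. For every $\cT$, $\cB$ and $\cT$-attack, we require
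\begin{align}
(Q_{\cT,1:M}^{[1]},W)\sim(Q_{\cT,1:M}^{[\theta]},W),\qquad\forall\theta\in[K].\label{priv}
\end{align}
This covers truthful behavior, the fixed strings of \cite{ylk}, and every strategy of a coalition containing $\cB$. It does not cover a database outside $\cT$ that signals its own queries through its lies; such a database must be counted as colluding.

The rate is $L/D$, where $D$ is the maximum of $\sum_{i,m}\ell_{i,m}$ over all executions. Wrong answers are charged, and upload is free. A capacity is the supremum of limiting rates along sequences with $L\to\infty$. We denote by $C^{(M)}$ the $\epsilon$-error capacity with $M$ rounds.

\section{Main Result}
\begin{theorem}\label{t1}
With no restriction on the number of rounds, the zero-error and $\epsilon$-error capacities are both
\begin{align}
C_{\mathrm{BPIR}}^{\mathrm{multi}}=\left\{\begin{array}{ll}
C=\dfrac{1-\frac{T}{N-B}}{1-(\frac{T}{N-B})^K},&\text{if }N\ge2B+1\\[3mm]
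0,&\text{if }N\le2B.
\end{array}\right.\nonumber
\end{align}
\end{theorem}

For a fixed number of rounds we need a linear program. A \emph{path} is a sequence of integers $B=b_0\ge b_1\ge\dots\ge b_M=0$. Here $b_m$ counts the byzantine databases that are truthful through Round $m$. For each $m\in[M]$ and each prefix $(b_0,\dots,b_{m-1})$ there is one variable $x_m=x_m(b_0,\dots,b_{m-1})\ge0$. Let $\Delta_M$ be the least $\Delta$ for which these variables can satisfy, on every path,
\begin{align}
\sum_{m=1}^M(n+b_{m-1})x_m&\le\Delta,\label{lp1}\\
\sum_{m=1}^M\Big(\frac nd+b_m\Big)x_m&\ge1.\label{lp2}
\end{align}
Let $g_m=1+d+\dots+d^{m-1}$, with $g_0=0$.

\begin{theorem}\label{t2}
Let $N\ge2B+1$ and $M\ge1$.

(a) $C^{(M)}\le1/\Delta_M$, with equality if $T=1$ or $B=1$.

(b) We have
\begin{align}
C^{(M)}\le C\Big(1-\frac{B}{Ng_M}\Big),\label{upper}
\end{align}
with equality if $M=1$ or $B=1$.

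(c) If $M>B$, then $C^{(M)}\ge C\big(1-\frac Bn\,C^{M-B}\big)$.

(d) The rates in the equality cases of (a) and (b), and the lower bound in (c), are achievable with zero error in $3M$ rounds, and in $2M$ rounds if $N>2B+T$.
\end{theorem}

We compare these results with (\ref{old}).
\begin{enumerate}
\item Theorem \ref{t1} gives exactly the RPIR capacity. Byzantine databases thus cost no more than silent ones, although their answers are charged.
\item The example of \cite{ylk} has $N=6$, $K=2$, $B=2$, $T=1$ and rate $8/15\approx0.533$. Here $C^{(2)}=164/245\approx0.669$, which four rounds achieve with zero error, and $C=0.8$.
\item For $T=1$, the rate (\ref{old}) is $C^{(1)}$. For $B=1$, each further round improves its penalty factor, from $1-1/N$ to exactly $1-1/(Ng_M)$.
\item For fixed $N,K,B,T$, parts (b) and (c) give $C-C^{(M)}=\Theta(C^M)$. Under either criterion, coming within $\delta$ of $C$ therefore takes $\Theta(\log(1/\delta))$ rounds.
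\end{enumerate}
Sections \ref{ach} and \ref{conv} prove achievability and the converse.

\section{Achievability}\label{ach}
Let $N\ge2B+1$. The scheme has at most $M$ phases. In each phase, the user requests data from the \emph{active} databases, tests the answers, and deactivates the databases that fail. Initially all are active. The early phases collect desired symbols covered by interference. The last phase resolves the interference and collects the rest of the message. A phase takes one round under the $\epsilon$-error criterion, and two or three rounds under the zero-error criterion.

\subsection{Some Preliminaries}
We work over a sufficiently large extension $\F$ of $\F_q$. Each message is an $L_0\times\lambda^2$ matrix over $\F$, and $W$ is the stack of these matrices. Only $\lambda$ tends to infinity. Every query carries a fresh uniform \emph{pad}, which the database adds to its answer and the user subtracts. Pads change neither the download nor the errors, and matter only for privacy.

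A \emph{request} asks each active Database $i$ for $P_iW$, where $P_i\in\F^{h\times KL_0}$ and $h=O(1)$. The user obtains $Y_i=P_iW+E_i$, where $E_i$ is the error. The next two lemmas test whether $E_i=0$. All $N$ databases take part in the tests.

\begin{lemma}[Hash test]\label{hash}
With $O(\lambda)$ extra download in the round of the request, the user can flag databases as follows. A database with $E_i=0$ is never flagged. Under the attacks of the $\epsilon$-error criterion, each database has $E_i\ne0$ and goes unflagged with probability at most $|\F|^{-\lambda}$.
\end{lemma}
\begin{proof}
For every set $\cS$ of $n$ databases, the user sends a fresh uniform key $Z_\cS\in\F^{\lambda^2\times\lambda}$ to the members of $\cS$ and asks each for $WZ_\cS$. This hash is accepted if all members agree. Since $n>B$, an accepted hash is correct. Database $i$ is flagged if $Y_iZ_\cS\ne P_iWZ_\cS$, that is, $E_iZ_\cS\ne0$, for some accepted hash.

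Fix a set $\cS$ of trustworthy databases. Its hash is accepted, and its key is independent of $E_i$. A nonzero row of $E_i$ is mapped to zero by this key with probability $|\F|^{-\lambda}$.
\end{proof}

\begin{lemma}[Exact test]\label{exact}
With $O(\lambda)$ extra download, the user can determine $\{i:E_i\ne0\}$, whatever the byzantine databases send. This takes one further round if $N>2B+T$, and two otherwise.
\end{lemma}
\begin{proof}
Split the columns into $\lambda$ groups of size $\lambda$. Let $W^\gamma$ and $Y_i^\gamma$ be the restrictions to Group $\gamma$. Every database can compute the vector $f_\gamma$, indexed by all pairs $(P,Y)\in\F^{h\times KL_0}\times\F^{h\times\lambda}$, whose entry is $1$ if $PW^\gamma=Y$ and $0$ otherwise. The user needs its entry at $(P_i,Y_i^\gamma)$ for each $\gamma$ and each active $i$.

Fix distinct nonzero $\alpha_1,\dots,\alpha_N\in\F$. For each pair $(i,\gamma)$, let $\chi$ be the unit vector at $(P_i,Y_i^\gamma)$, and draw fresh uniform vectors $\rho_1,\dots,\rho_T$. Database $j$ receives the share
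\begin{align}
\chi+\alpha_j\rho_1+\dots+\alpha_j^T\rho_T\label{share}
\end{align}
and returns its inner product with $f_\gamma$. This costs at most $N^2\lambda$ symbols in total. For each pair, the $N$ correct answers are evaluations of a polynomial of degree at most $T$ whose constant term is the required entry. They form a word of a Reed--Solomon code of distance $N-T$. If $N>2B+T$, the user corrects the errors and is done.

Otherwise, we still have $N-T>B$, so the syndrome map is injective on the space of vectors supported on $\cB$. The syndromes of the received words span a space of dimension at most $B$. By a fixed rule applied to the syndromes, the user selects words whose syndromes form a basis of this space. For each selected word, it downloads the corresponding $W^\gamma$ from all databases and takes the majority. This costs at most $BNKL_0\lambda$ symbols.

The user can now compute the correct values of the selected words, and hence their error vectors. Every other syndrome is a known linear combination of the selected ones. By injectivity, its error vector is the same combination of the selected error vectors. Thus all words are corrected.
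\end{proof}

The upload of this test is exponential in $\lambda$; we make no attempt to reduce it.

\subsection{Example: $N=3$, $K=2$, $B=T=1$, $M=2$}
Let $\theta=1$ and $L_0=52$. The data are organized in \emph{packets}, shown in Table \ref{tab}. In each packet, $\mathsf a_1,\dots,\mathsf a_6$ are new generic combinations of the rows of $W_1$, and $\mathsf b_1,\dots,\mathsf b_6$ are a $[6,2]$ MDS encoding of two new combinations of the rows of $W_2$.

\begin{table}[htbp]
\caption{One packet for $N=3$, $K=2$, $B=T=1$}\label{tab}
\centering
\begin{tabular}{|c|c|c|}\hline
DB1&DB2&DB3\\\hline
$\mathsf a_1,\ \mathsf b_1$&$\mathsf a_2,\ \mathsf b_2$&$\mathsf a_3,\ \mathsf b_3$\\
$\mathsf w_1=\mathsf a_4+\mathsf b_4$&$\mathsf w_2=\mathsf a_5+\mathsf b_5$&$\mathsf w_3=\mathsf a_6+\mathsf b_6$\\\hline
\end{tabular}
\end{table}

The \emph{head} at Database $i$ is $(\mathsf a_i+\mathsf w_i,\mathsf b_i+\mathsf w_i)$, and the \emph{tail} is $\mathsf w_i$. Once two databases have delivered both parts, all the $\mathsf b$'s are known. Every correct head then gives two desired rows, even if its sender never supplies a correct tail.

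\textbf{Phase 1:} the user downloads the heads of $6$ packets from each database, $36$ rows in all, and tests them.

\textbf{Phase 2:} there are two cases.

\noindent 1) A database failed. The other two each send the $6$ tails and $7$ new complete packets, $54$ rows in all. The user obtains $24+28=52$ desired rows.

\noindent 2) No database failed. All three send the $6$ tails and $4$ new complete packets, again $54$ rows. At least two pass the new test, so the user obtains at least $36+16=52$ desired rows.

The rate tends to $52/90=26/45$, whereas (\ref{old}) is $20/45$.

\subsection{General Scheme}
\textbf{Packets:} we use the RPIR structure of \cite{sjr}, but code the desired message across all packets. Put $c_j=(n-T)^{j-1}T^{K-j}$. In each packet, each database has $c_{|\cJ|}$ \emph{slots} of type $\cJ$ for every nonempty $\cJ\subseteq[K]$. Such a slot holds a sum of coded rows, one from each $W_k$ with $k\in\cJ$. By the binomial theorem, a database has $s$ slots per packet, of which $r$ involve any given message, where
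\begin{align}
r=n^{K-1},\qquad s=\frac{n^K-T^K}{n-T}=dr.\nonumber
\end{align}
Also $T(c_j+c_{j+1})=nc_j$ for $j<K$.

The user prepares $p=L_0/(nr)$ packets at the outset. It draws independent uniform invertible matrices $S_1,\dots,S_K$ of order $L_0$. Let $\xi=\Gamma S_\theta W_\theta$, where $\Gamma$ is a public $Nrp\times L_0$ matrix, chosen below, in which any $L_0$ rows are independent. Each slot whose type contains $\theta$ gets its own row of $\xi$.

For each packet and each nonempty $\cJ\not\ni\theta$, with $j=|\cJ|$, fix an $[N(c_j+c_{j+1}),nc_j]$ MDS code. Identify its coordinates with the slots of types $\cJ$ and $\cJ\cup\{\theta\}$ at all databases. For each $k\in\cJ$, encode $nc_j$ unused rows of $S_kW_k$ with this same code, and add the result to these slots. Each undesired message uses $Tr$ rows per packet, and $Trp\le L_0$ rows in total.

For each such $\cJ$, sum the $nc_j$ information rows over $k\in\cJ$. The resulting $n(s-r)$ rows, taken over all $\cJ$, are the \emph{interference} of the packet. They determine the undesired part of every slot linearly. By the MDS property, they are in turn determined by the slots of any $n$ databases, using only the types without $\theta$.

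Fix a public $r\times s$ matrix in which any $r$ columns are independent. The \emph{head} of a packet at a database is this matrix applied to its $s$ slots. The \emph{tail} consists of the last $s-r=(d-1)r$ slots. Head and tail together determine all slots. Moreover, a head is an invertible transform of its own $r$ rows of $\xi$, plus a linear function of the interference.

\textbf{Opening phases:} let $b_m$ be $B$ minus the number of databases deactivated in Phases $1,\dots,m$. Trustworthy databases never fail a test, so $b_m\ge0$, and $n+b_m$ databases remain active.

A \emph{plan} decides from $(b_0,\dots,b_{m-1})$ whether Phase $m$ is an opening phase and, if so, chooses a rational $y_m\ge0$. The user then requests the heads of the next $y_mL_0/r$ packets from every active database and tests the answers. Define
\begin{align}
t_m&=\sum_{j\le m}y_j,\qquad G_m=\sum_{j\le m}(n+b_j)y_j,\nonumber\\
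\sigma_m&=\sum_{j\le m}(n+b_{j-1})y_j,\nonumber\\
e_m&=\sum_{j\le m}(b_{j-1}-b_j)\big(y_j-(d-1)t_{j-1}\big).\nonumber
\end{align}
So far, $\sigma_mL_0$ rows have been downloaded and $G_mL_0$ have passed their tests. Comparing increments in $m$ shows that
\begin{align}
\sigma_m+(n+b_m)(d-1)t_m=dG_m+e_m.\label{ident}
\end{align}
The number $\mu$ of opening phases must always satisfy $\mu\le M-1$ and $t_\mu\le1/n$. We write $b,t,G,\sigma,e$ for the values at $m=\mu$.

\textbf{Closing phase:} with $(\cdot)^+$ denoting the positive part, let
\begin{align}
v=\frac{(1-G)^+}{n},\qquad u=\min\Big\{t,\frac{(G-1)^+}{n(d-1)}\Big\}.\nonumber
\end{align}
From every active database, the user requests the tails of the first $(t-u)L_0/r$ packets, and the heads and tails of $vL_0/r$ new packets. It tests these answers too. Since $G\ge nt$ and $t\le1/n$, we have $t+v\le1/n$, so $p$ packets suffice. There are finitely many histories, so $L_0$ can be chosen to make all packet counts integers.

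\textbf{Final decoding:} suppose no wrong answer has passed a test. This is certain with Lemma \ref{exact}, and has probability at least $1-MB|\F|^{-\lambda}$ with Lemma \ref{hash}. At least $n$ databases passed every test. Hence the interference is known in all requested packets except $uL_0/r$ of them. The number of unknown interference rows is at most
\begin{align}
n(s-r)uL_0/r=n(d-1)uL_0\le(G-1)^+L_0.\nonumber
\end{align}
The heads that passed give at least $(G+nv)L_0=\max\{G,1\}L_0$ equations, whose coefficient vectors on $\xi$ are independent. Eliminating the unknown interference leaves at least $L_0$ independent equations in $\xi$. The user therefore knows $\Lambda\Gamma S_\theta W_\theta$ for an $L_0\times Nrp$ matrix $\Lambda$ of rank $L_0$.

The matrix $\Lambda$ depends only on $\theta$ and on the phase, if any, in which each database failed. There are thus at most $K(M+1)^N$ such matrices, and they do not depend on $\Gamma$. Each $\det(\Lambda\Gamma)$, and each maximal minor of $\Gamma$, is a nonzero polynomial in the entries of $\Gamma$. The degree of their product is bounded independently of $\F$. For large $\F$, we fix a $\Gamma$ at which the product is nonzero. The user then recovers $W_\theta$.

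\textbf{Privacy:} fix $W$, $\cT$ and a $\cT$-attack, including its randomness. Let $\Omega$ list the coefficient vectors of all slots of $\cT$ in all $p$ packets. On $W_\theta$, these are $Trp$ independent rows of $\Gamma$ multiplied by $S_\theta$. In each MDS code, $\cT$ holds exactly $T(c_j+c_{j+1})=nc_j$ coordinates. So on $W_k$, $k\ne\theta$, the coefficient vectors are an invertible transform of $Trp$ rows of $S_k$. Thus $\Omega$ consists of $K$ independent uniform full-rank $Trp\times L_0$ matrices, whatever $\theta$ is.

Let the \emph{record} consist of the queries of $\cT$, all hash keys and all errors so far. We claim that, given $\Omega$ and the record, the law of the next round's additions to the record does not depend on $\theta$.

First, every decision of the user is a function of the record. In Lemma \ref{hash}, a hash is accepted exactly when its copies have equal errors, and the flags are then determined by the products $E_iZ_\cS$. In Lemma \ref{exact}, the syndromes and the outcome depend only on errors. The plan depends only on the outcomes.

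Second, given these decisions, the queries of $\cT$ consist of public functions of $\Omega$, fresh keys and pads, and $T$ shares (\ref{share}) of each unit vector. Any $T$ shares are uniform and independent of everything drawn earlier.

Third, the attack's instructions are determined by $W$ and the queries of $\cT$. An added string is itself the error. If a member of $\cT$ sends a prescribed string, its error is determined by that string, $W$ and its query. If a database outside $\cT$ does so, its fresh pad makes the error uniform and independent of $\Omega$ and the rest of the record.

This proves the claim, and (\ref{priv}) follows by induction on the rounds.

\textbf{Download cost:} the tests cost $O(\lambda)=o(L)$. In units of the message size, the rest of the download is
\begin{align}
\kappa=\sigma+(n+b)\big(dv+(d-1)(t-u)\big).\label{cost}
\end{align}
If $G\le1$, then (\ref{ident}) gives
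\begin{align}
\kappa=d+e+bd(1-G)/n.\label{cost1}
\end{align}
If $G>1$, then either $u=t$ and $\kappa=\sigma$, or
\begin{align}
\kappa=d+e+(G-1)(d-1-b/n).\label{cost2}
\end{align}
A plan therefore achieves the rate $1/\max\kappa$, the maximum being over all histories. It does so in $M$ rounds with Lemma \ref{hash}, and with zero error in $2M$ or $3M$ rounds with Lemma \ref{exact}. All our rates come from plans, so this proves Theorem \ref{t2}(d).

\subsection{Choice of the Plan}
Closing at once gives $\kappa=dN/n$, which attains (\ref{upper}) for $M=1$. The next plan approaches $C$.

\begin{lemma}\label{geo}
If $M>B$, there is a plan with $\kappa\le d\big(1+\frac BnC^{M-B}\big)$ on every history.
\end{lemma}
\begin{proof}
Let $\eta=d^{-(M-B-1)}/n$. Use $M-1$ opening phases with
\begin{align}
y_m=\min\Big\{\eta+(d-1)t_{m-1},\ \frac{1-G_{m-1}}{n+b_{m-1}}\Big\}.\nonumber
\end{align}
The first term gives $e\le B\eta$. The second gives $nt_m\le G_m\le1$ for all $m$. By (\ref{cost1}), it suffices to show that $b=0$ or $G=1$.

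Whenever the first term is the minimum, $t_m=\eta+dt_{m-1}$. If this happens at least $M-B$ times, then $t\ge\eta d^{M-B-1}=1/n$, so $G=1$. Otherwise the second term is the minimum at least $B$ times. Each such phase either deactivates a database or makes $G_m=1$. Hence $b=0$ or $G=1$.
\end{proof}

Lemma \ref{geo} proves Theorem \ref{t2}(c). Letting $M\to\infty$ gives the achievability in Theorem \ref{t1}. Achievability in Theorem \ref{t2}(a) is the following lemma.

\begin{lemma}\label{opt}
If $T=1$ or $B=1$, there is a plan with $\kappa\le\Delta_M$ on every history.
\end{lemma}
\begin{proof}
Take a rational optimal solution $(x,\Delta)$ of the linear program. Let $\mu$ be the first $m\ge0$ with $m=M-1$, $b_m=0$ or $G_m\ge1$. For $1\le m\le\mu$, use
\begin{align}
y_m=\min\Big\{x_m,\ \frac{1-G_{m-1}}{n+1}\Big\}.\nonumber
\end{align}
This is a plan, because $nt_m\le G_{m-1}+ny_m\le1$. If $y_m<x_m$, then $b_m=0$ or $G_m\ge1$, so $m=\mu$. Also, $G>1$ is possible only if $b\ge2$.

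We show by induction that $e_m\le\Delta-d$ for $m\le\mu$. Subtracting $d$ times (\ref{lp2}) from (\ref{lp1}) gives, on every path,
\begin{align}
\sum_{j=1}^M(b_{j-1}-db_j)x_j\le\Delta-d.\label{slack}
\end{align}
The path with $b_1=0$ gives $e_0=0\le\Delta-d$. For $m\ge1$, take the path that follows $b_0,\dots,b_{m-1}$ and then drops to $0$. Since $y_j=x_j$ for $j<m$, the identity (\ref{ident}) turns (\ref{slack}) into
\begin{align}
e_{m-1}+b_{m-1}\big(x_m-(d-1)t_{m-1}\big)\le\Delta-d.\nonumber
\end{align}
As $y_m\le x_m$ and $0\le b_{m-1}-b_m\le b_{m-1}$, the actual $e_m$ is at most a convex combination of this left side and $e_{m-1}$. This completes the induction. Three cases remain.

\noindent 1) $b=0$ or $G=1$. Then $G\le1$, and (\ref{cost1}) gives $\kappa=d+e\le\Delta$.

\noindent 2) $b\ge1$ and $G<1$. Then $\mu=M-1$ and $y_m=x_m$ for all $m\le\mu$. Constraint (\ref{lp2}) reads $n(t+x_M)/d+G-nt\ge1$, that is, $x_M\ge dv+(d-1)t$. Now (\ref{cost}) and (\ref{lp1}) give $\kappa\le\Delta$.

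\noindent 3) $G>1$. Then $b\ge2$, so $B\ne1$ and hence $T=1$. If $u=t$, then $\kappa=\sigma\le\Delta$ by (\ref{lp1}). Otherwise (\ref{cost2}) applies, and
\begin{align}
d-1<\frac1{n-1}\le\frac2n\le\frac bn\nonumber
\end{align}
gives $\kappa\le d+e\le\Delta$.
\end{proof}

For $B=1$ we give an explicit solution. Put $\delta=d/(Ng_M-1)$, and let $x_m=\delta d^{m-1}$ whenever $b_{m-1}=1$. If the path first reaches $0$ at index $m$, set
\begin{align}
x_{m+1}=\frac{d-\delta(Ng_m-1)}{n}\nonumber
\end{align}
and set all later variables to $0$. This value is nonnegative, and it is $0$ when $m=M$, so no extra round is used. Since $dg_{m-1}=g_m-1$, constraint (\ref{lp2}) holds with equality, and the left side of (\ref{lp1}) is $d+\delta$. By Lemma \ref{opt}, the rate $1/(d+\delta)=C(1-1/(Ng_M))$ is achievable, as claimed in Theorem \ref{t2}(b).

\emph{Remark:} Two conventions of \cite{ylk} differ from ours. First, download is measured there by the sum of the entropies of the correct answers. In our scheme this sum is at most $D+O(1)$, since the lengths take boundedly many values. Second, adaptivity is expressed there by $I(W;Q_{1:N,m}|A_{1:N,1:m-1})=0$, without conditioning on the user's earlier random choices. Our zero-error scheme meets this condition as written if the pads are dropped, and $S_1,\dots,S_K$ are shared as in (\ref{share}) and echoed in Round 1, at cost $O(1)$. For a given $\cB$, the trustworthy answers then determine these matrices and all test outcomes, so each later query depends only on $\theta$, earlier answers and fresh randomness. Without pads, our privacy proof covers truthful runs and additive attacks, but not overwriting by databases outside $\cT$.

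\section{Converse}\label{conv}
Consider a scheme with error probability at most $\epsilon$, and put $L'=(1-\epsilon)L-1$. In a \emph{stopping attack}, $|\cB|=B$, and each $i\in\cB$ answers correctly before a fixed Round $\tau_i$ and sends zeros from then on. This is a $\cT$-attack for every $\cT$. By (\ref{priv}), the means $\mathbb E\ell_{i,m}$ under it do not depend on $\theta$. The next lemma adapts the recursion of \cite{sjr,sjm} to account for the truthful answers of $\cB$.

\begin{lemma}\label{key}
Under a stopping attack, let $\cS=[N]\setminus\cB$ and
\begin{align}
V=\sum_{i\in\cS}\sum_m\mathbb E\ell_{i,m},\qquad U=\sum_{i\in\cB}\sum_{m<\tau_i}\mathbb E\ell_{i,m}.\nonumber
\end{align}
Then $V/d+U\ge L'$.
\end{lemma}
\begin{proof}
Let $A^{[\theta]}$ denote all answers. They are determined by $\Phi$ and $W$, so we may define
\begin{align}
J(\theta,k)=I(W;\Phi,A^{[\theta]}|W_{1:k})=H(A^{[\theta]}|\Phi,W_{1:k}).\nonumber
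\end{align}
The chain rule and Fano's inequality give
\begin{align}
J(k,k-1)\ge L'+J(k,k).\label{fano}
\end{align}
Let $k<K$ and $\cT\subseteq\cS$ with $|\cT|=T$. Let $X^{[\theta]}$ denote the queries and answers of $\cT$. It is a function of $(\Phi,A^{[\theta]})$. It is also a fixed function of $W$ and the queries of $\cT$, so (\ref{priv}) applies to it. Omitting the superscript $[k+1]$ in the last two lines, we get
\begin{align}
J(k,k)&\ge I(W;X^{[k]}|W_{1:k})=I(W;X^{[k+1]}|W_{1:k})\nonumber\\
&\ge\sum_mH(A_{\cT,m}|Q_{\cT,1:m},A_{\cT,1:m-1},W_{1:k})\nonumber\\
&\ge\sum_mH(A_{\cT,m}|\Phi,A_{1:N,1:m-1},W_{1:k}).\nonumber
\end{align}
The second line uses the chain rule and drops the terms of the queries. Han's inequality \cite{ct} says that the average joint entropy of $T$ out of $n$ variables is at least $T/n$ times the joint entropy of all $n$. Averaging over $\cT$ therefore gives
\begin{align}
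J(k,k)&\ge\frac Tn\sum_mH(A_{\cS,m}|\Phi,A_{1:N,1:m-1},W_{1:k})\nonumber\\
&\ge\frac Tn\big(J(k+1,k)-U\big).\label{han}
\end{align}
For the last step, $\Phi$ and the earlier answers fix the lengths in each round. The truthful answers of $\cB$ thus contribute at most $U$ to $J(k+1,k)$, and the zero strings contribute nothing.

Put $\varphi_k=J(k,k-1)-U$. By (\ref{fano}) and (\ref{han}), $\varphi_K\ge L'-U$ and $\varphi_k\ge L'-U+\frac Tn\varphi_{k+1}$. Hence $\varphi_1\ge d(L'-U)$. Finally, $J(1,0)\le V+U$, so $\varphi_1\le V$.
\end{proof}

\textbf{Any number of rounds:} taking all $\tau_i=1$ gives $D\ge V\ge dL'$, so no rate exceeds $C$. If the lengths were fixed in advance, we could take $\cS$ to be the $n$ least loaded databases and get $D\ge\frac NndL'$, which is the bound (\ref{old}) for $T=1$. With adaptive lengths the loads depend on $\cB$, and this choice is unavailable.

If $N\le2B$, we use the usual confusion argument \cite{bu,ylk}. Split the databases into two sets of size at most $B$. Let one answer according to $W$ and the other according to an independent copy $W'$. Either set could be the byzantine one, and the user's view is the same in both cases. The two error probabilities sum to at least $\Pr(W_\theta\ne W'_\theta)=1-q^{-L}$, so the capacity is $0$. This completes the proof of Theorem \ref{t1}.

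\textbf{A fixed number of rounds:} fix $\theta$ and a path, and draw a uniform permutation $\pi$ of $[N]$. Consider the stopping attack with $\cB=\{\pi(1),\dots,\pi(B)\}$ in which $\pi(j)$, $j\le B$, is truthful in Round $m$ when $j\le b_m$ and sends zeros otherwise.

The queries of Round $m$ depend on the attack only through $b_0,\dots,b_{m-1}$ and the values $\pi(j)$ with $b_{m-1}<j\le B$. Given these values, every other $\pi(j)$ is uniform over the remaining $n+b_{m-1}$ databases, independently of $(\Phi,W)$. So $\mathbb E\ell_{\pi(j),m}/L'$ is the same for all $j\le b_{m-1}$ and all $j>B$, and depends only on the prefix. Call it $x_m(b_0,\dots,b_{m-1})$.

Averaging Lemma \ref{key} over $\pi$ gives (\ref{lp2}). The expected download is at most $D$, which gives (\ref{lp1}) with $\Delta=D/L'$. Hence $D\ge\Delta_ML'$ and $C^{(M)}\le1/\Delta_M$. This completes Theorem \ref{t2}(a).

For (\ref{upper}), take a feasible solution and put $\delta=\Delta-d$. Let $a_m=x_1+\dots+x_m$ along the prefix $(B,\dots,B)$, with $a_0=0$. On the path that drops from $B$ to $0$ at index $m$, (\ref{slack}) reads $B(a_m-da_{m-1})\le\delta$. By induction, $Ba_m\le\delta g_m$. On the path that drops at index $M$, (\ref{lp2}) gives
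\begin{align}
d\le na_M+Bda_{M-1}\le\frac\delta B\,(Ng_M-B).\nonumber
\end{align}
Thus $\Delta_M\ge dNg_M/(Ng_M-B)$, which proves (\ref{upper}) and completes Theorem \ref{t2}.

\section{Conclusion}
When answer lengths may adapt and the trustworthy databases form a majority, multi-round BPIR with $T<N-B$ has exactly the capacity of RPIR, even with zero error. For $T=1$ or $B=1$, a linear program gives the $\epsilon$-error capacity for every number of rounds. We have not determined this capacity when $T$, $B$ and $M$ all exceed $1$, nor the zero-error capacity for a fixed $M\ge2$. In both cases our bounds show that the gap to $C$ is positive and decays exponentially in $M$.

\end{document}
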